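# Generating Any Context-Free Input Language from Arbitrarily Distributed Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper presents THAW, an algorithm that learns to generate the inputs of a program from positive examples and a Boolean-valued oracle. The oracle's language may be any context-free language, and the examples may come from any distribution on its words of a given length. In polynomial time, THAW builds a generator that outputs only valid inputs. The generator produces all but an ε fraction of future examples with at least 1−ε times the probability that a uniform sampler with the true grammar would give them. No structural restriction or equivalence query is needed. The generator keeps using the oracle, so the result is consistent with the cryptographic hardness of learning the grammar itself. THAW moves its examples by reversible substitutions until their entropy stops growing, learns to sample the distribution it has reached, and runs the substitutions backwards.

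## I. Introduction

Black-box grammar miners such as GLADE [1] and ARVADA [2] take valid inputs and a parser that answers yes or no. Their main purpose is to generate more inputs, and they are judged by precision and recall. Kulkarni, Lemieux and Sen [2] argue that if merges are sound and the examples exercise every rule, then some order of ARVADA's bubble-and-merge operations reaches the target language. They search for that order heuristically, and observe that a bad early merge can ruin a run. Later tools improve the heuristics [3], [4], but have no guarantee for general grammars.

There is a reason for this. Under standard cryptographic assumptions, context-free languages cannot be predicted in polynomial time from arbitrarily distributed examples and membership queries [5]. A fuzzer, however, does not need to predict the parser, because it can run it. The question that matters for testing is whether examples and a parser suffice to *generate* as well as one could with the grammar.

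This needs a quantitative notion of recall, since a generator that occasionally guesses a random string reaches every word. Let $L$ be the set of valid words of length $\ell$. A uniform sampler that knows the grammar produces each of them with probability $1/|L|$. We count a test input as recalled only if the generator produces it at essentially this rate.

We show that precision 1 and recall $1-\varepsilon$ can be achieved in polynomial time, for every context-free language and every distribution of examples. The grammar may be ambiguous, and $L$ may be exponentially sparse. The examples may be concentrated on an exponentially small part of $L$, and no efficient process need produce them. Our contributions are as follows:

- We introduce THAW and prove this guarantee, the Recall Theorem.
- We give a bottom-up sampler with pointwise error bounds, whose cost does not grow exponentially with recursion depth.
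- We show that rule coverage, the assumption used in [2], cannot replace the link between training and test inputs.

## II. Motivating Example

Let $\Pi$ be the set of binary palindromes of length $k$, and let the oracle accept
$$L=\Pi\,\#\,\{0,1\}^k\ \cup\ \{0,1\}^k\,\#\,\Pi .$$
Suppose all examples lie in $\Pi\#\Pi$. Replacing either half of an example by any string gives a valid input. Tests that change one half at a time therefore suggest the generalization $\{0,1\}^k\#\{0,1\}^k$, whose precision is exponentially small. The examples are atypical, and their contexts reveal nothing about $\Pi$.

### A. Walkthrough

*1) Moving the examples.* THAW performs the misleading substitutions on the examples, keeping each result only if it is valid. An example may drift to a word whose left half is arbitrary. The context of its right half now accepts only palindromes, so it is informative.

*2) Reversing the moves.* Every substitution is exactly as likely as its inverse. Suppose a walk from an example $w$ often ends in a set whose members we can generate at rate $\rho$ each. Then the reversed walk generates $w$ at a rate comparable to $\rho$. Drifting away from the examples therefore costs little, and THAW never has to decide whether a move respects the true parse tree.

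*3) Termination.* Symmetric moves cannot lower the entropy of the examples, and that entropy is bounded. So in most rounds the moves have almost no effect. In such a round the distribution is nearly uniform over the substitutions that each context allows. This gives THAW enough information to build a sampler for it, bottom-up.

*4) Why the examples must be representative.* It is tempting to ask for all of $L$ from examples that exercise every rule. This is impossible even for regular grammars.

**COVERAGE PROPOSITION:** For each $\ell$ divisible by 10, there is a family of right-linear grammars with $O(\ell^2)$ rules, and one set $S$ of $O(\ell^2)$ examples exercising every rule of each, with the following property. For every randomized algorithm that is given $S$ and makes $q$ queries, there is a grammar in the family and a subset of its language, of relative size at least $1-2^{-0.03\ell}$, that the algorithm's output hits with probability at most $(q+1)2^{-\ell/10}$.

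## III. Technique

Fix an alphabet $\Sigma$ with $|\Sigma|\ge2$ and a length $\ell\ge2$. Let $L$ be the set of words of length $\ell$ that the oracle accepts. We assume these are exactly the words of length $\ell$ of some grammar in Chomsky normal form with at most $n$ nonterminals. The learner knows $\Sigma$, $\ell$ and $n$. It draws independent examples from an unknown distribution $D$ on $L$. Oracle calls and coin tosses with rational bias cost one step each.

**RECALL THEOREM:** Given $\varepsilon,\delta\in(0,1)$, THAW runs in time polynomial in $n$, $|\Sigma|$, $\ell$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$ it returns a generator with the following properties.

1. The generator uses the oracle but no further examples, and runs in expected polynomial time.
2. Its output distribution $Q$ is supported on $L$.
3. There is a set $X\subseteq L$ with $D(X)\ge1-\varepsilon$ such that every $w\in X$ satisfies
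$$Q(w)\ \ge\ (1-\varepsilon)\max_{y}Q(y)\ \ge\ \frac{1-\varepsilon}{|L|}.$$

The rate is optimal up to a factor $1+O(\varepsilon)$, as uniform $D$ shows. Examples of varying length at most $\ell$ are handled by padding with a blank symbol, which preserves context-freeness. Then $L$ is the set of all valid words of length at most $\ell$.

### A. Main Algorithm

*Contexts.* For an interval $I\subseteq\{1,\dots,\ell\}$, write a word as $y=c[v]$. Here $v=y_I$ is its substring on $I$, and the *context* $c$ is the rest.

*Types and merges.* Let $h=\lceil\ell\log_2|\Sigma|\rceil+1$. A *type* is a triple $t=(I,a,b)$.

- Each position $j$ has one *leaf type* $(\{j\},0,0)$.
- The *inner types* have $|I|\ge2$ and integers $0\le a\le2h$ and $0\le b\le h$.

Informally, a string of type $t$ is one of about $2^a$ concatenations, of which about $2^b$ fit its context. A *merge* $r=(t;t_1,t_2)$ consists of an inner *head* $t=(I,a,b)$ and *children* $t_j=(I_j,a_j,b_j)$, such that $I$ splits into $I_1$ followed by $I_2$, and $a=b_1+b_2$. Whenever $t$ or $r$ is under discussion, $I,a,b$ refer to $t$ or to the head of $r$, and $v=v_1v_2$ is the corresponding split.

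*Parameters.* Let $N$ be the maximum of $n$, $|\Sigma|$, the number of types and the number of merges. It is polynomial, and it is at least $\ell$ and $h$. Put
$$\varepsilon_0=\varepsilon/4,\qquad E=\lceil100N^2/\varepsilon_0\rceil,\qquad T=E^{24},\qquad \eta=1/(2\ell).$$
The sample size $m$ is a polynomial fixed in the appendix.

*Samplable sets.* A set is *$\rho$-samplable* if membership is decidable in polynomial time and it has a sampler of the following kind. Given $\gamma>0$, the sampler runs in time polynomial in the parameters and $1/\gamma$. It either fails or returns a member, and returns each member with probability in $[(1-\gamma)\rho,\rho]$. Letting $\gamma\to0$ shows that such a set has at most $1/\rho$ members.

For each type, THAW maintains a *stock* $P_t$ of strings, which is $2^{-b}E^{-6}$-samplable. Stocks can be exponentially large and are represented implicitly. They determine the *candidate sets*
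$$A_{I,a}=\bigcup\,\{P_{t_1}P_{t_2}:\ (t;t_1,t_2)\text{ is a merge whose head has the form }(I,a,\cdot)\},$$
which are $2^{-a}E^{-13}$-samplable.

**Algorithm 1: THAW.** For each round $k=0,\dots,T-1$:

1. Let $\nu_k$ be the distribution of a fresh example after the steps $W_0,\dots,W_{k-1}$.
2. Set $P_t=\Sigma$ for leaf types and $P_t=\emptyset$ for inner types.
3. For each pass $i=1,\dots,E$, record the current candidate sets as $A^{k,i}_{I,a}$. Then enlarge the stocks as in Section III-B, using $\nu=\nu_k$.
4. Define the step $W_k$ on $y\in L$ as follows. Choose $(i,I,a)$ uniformly and write $y=c[v]$. If $v\in A^{k,i}_{I,a}$, call that set's sampler. If it returns $v'$ with $c[v']\in L$, move to $c[v']$. In all other cases stay at $y$.
5. Let $Y_k$ be the set of valid words in the *selected* sets $A^{k,i}_{[1,\ell],a}$. A set is selected if, in pass $i$, its estimate $\hat Z$ at the empty context (Section III-B) is at least $2^a/E^2$.

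### B. Enlarging the Stocks

A pass has six steps. Throughout, $P_t$ and $A_{I,a}$ denote the sets at the start of the pass.

*1) Count substitutions.* The *fiber* of a context $c$ is
$$F_{I,a}(c)=\{c[v]\in L: v\in A_{I,a}\},$$
and $Z_{I,a}(c)$ is its size. Store $m$ draws from the sampler of $A_{I,a}$. Let $\hat Z_{I,a}(c)$ be $2^aE^{13}$ times the fraction of these draws that returned a string $v$ with $c[v]\in L$. We drop subscripts when they are clear.

The context $c$ *has type* $t=(I,a,b)$ if
$$\hat Z(c)\ge2^a/E^2\qquad\text{and}\qquad2^{b-1}<\hat Z(c)\le2^b .$$
A valid word $c[u]$ is a *witness* for $t$ if $c$ has type $t$ and $u\in A_{I,a}$.

*2) Parse.* Store $m$ words drawn from $\nu$, marking the types they witness. A string $v$ is *popular* for $t$ if at least $m/E$ of the stored words are witnesses $c[u]$ for $t$ with $c[v]\in L$.

In a word $y\in L$, every leaf type is *derivable*. An inner type $t$ is derivable in $y=c[v]$ if $c$ has type $t$, $v$ is popular for $t$, and some merge with head $t$ has both children derivable in $y$. Always choosing the first such merge, in a fixed order, gives one tree for each derivable type. These trees need not be parse trees of the target grammar.

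Let $n_r(y)$ and $n_t(y)$ count the trees that contain $r$ and $t$, respectively. Both counts are at most $N$. Set them to 0 for $y\notin L$.

*3) Estimate flows.* Store $m$ new words from $\nu$, again marking witnesses. For a merge $r$ with head $t$, put
$$\hat\psi_r(v)=\frac1m\sum_{c[u]}\frac{n_r(c[v])}{\hat Z(c)}\ \le\ NE^22^{-a},$$
where the sum is over the new words that witness $t$. For inner $t$, let $\hat\phi_t$ be the sum of $\hat\psi_r$ over merges with head $t$. For leaf types, let $\hat\phi_t\equiv N$.

*4) Check outflows.* Define
$$o_t(v)=\sum_{r:\,t_1=t}\ \sum_{v_2\in P_{t_2}}\hat\psi_r(vv_2)+\sum_{r:\,t_2=t}\ \sum_{v_1\in P_{t_1}}\hat\psi_r(v_1v).$$
Estimate each inner sum from $m$ stored draws of the relevant stock's sampler, as in step 1. Call the result $\hat o_t(v)$. A string $v$ is *usable* for $t$ if

- (U1) $v\in P_t$,
- (U2) $\hat\phi_t(v)\ge2^{-b}/E^2$, and
- (U3) $\hat o_t(v)\le(1+\eta)\hat\phi_t(v)$.

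*5) Weight the merges.* If $v_1$ is usable for $t_1$ and $v_2$ is usable for $t_2$, put
$$\kappa_r(v_1,v_2)=\frac{\hat\psi_r(v_1v_2)}{\hat\phi_{t_1}(v_1)\hat\phi_{t_2}(v_2)}\ \le\ NE^6 .$$
Otherwise put $\kappa_r(v_1,v_2)=0$. Let $\mu_t\equiv N$ for leaf types. For inner types let
$$\mu_t(v)=\sum_{r=(t;t_1,t_2)}\kappa_r(v_1,v_2)\,\mu_{t_1}(v_1)\,\mu_{t_2}(v_2).\tag{1}$$

*6) Update.* For each inner type, the new stock is
$$P_t^+=P_t\cup\{v:\mu_t(v)\ge\eta\,2^{-b}/E^2\}.$$
Leaf stocks are unchanged. Since $\mu_t$ is supported on $A_{I,a}$ and all these sets only grow, every inner type satisfies $P_t\subseteq A_{I,a}$ throughout the round.

### C. Generating Inputs

Let $a^*$ be the largest index $a$ of a selected set in any round, and put $\rho=2^{-a^*}E^{-15}$. Every $Y_k$ is $\rho$-samplable.

Let $p(w)$ be the probability that $W_0,\dots,W_{k-1}$ take $w$ into $Y_k$, where $k$ is uniform in $\{0,\dots,T-1\}$. The generator repeats the following *trial* until it succeeds.

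1. Choose $k$ uniformly and call the sampler of $Y_k$. If the sampler fails, so does the trial.
2. Apply $W_{k-1},\dots,W_0$ to the result, obtaining $w$.
3. Estimate $p(w)$ by the success frequency $\hat p$ of $O(\varepsilon^{-2})$ forward simulations. Output $w$ with probability $1/\max(1,4\hat p)$.

**Proof Outline:** The Sampler Lemma keeps the stocks samplable. The Entropy Lemma shows that $\nu_k$ is nearly uniform on large fibers in most rounds. In such a round, consider a pass in which the stocks gain little mass. The Flow Lemma shows that the substrings at derivable types are almost always in stock. The Parse Lemma then climbs the true parse tree and shows that $Y_k$ contains almost all of $\nu_k$. Hence $p(w)\ge1/4$ for most examples. By symmetry, the first two steps of a trial produce $w$ with probability about $\rho\,p(w)$, and the third step equalizes these rates. The appendix gives the full proofs.

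## IV. Discussion and Threats to Validity

THAW returns a generator, not a grammar. It provides no readable specification, and it calls the oracle while generating. The theorem does not show that ARVADA's own search succeeds.

The polynomial has a very high degree. We have not optimized it or implemented the algorithm, and we claim no practical advantage over existing tools.

Recall is measured on the distribution of the examples, and only up to the length bound $\ell$. The Coverage Proposition shows that some such restriction is needed. Within it, the guarantee is pointwise. If $U$ is any set of inputs, for instance those that trigger a bug, then
$$Q(U)\ge(1-\varepsilon)\,|U\cap X|/|L| .$$

Finally, the proof uses a parse tree for every valid word that the walk reaches. It gives no guarantee for arbitrary context-sensitive oracles.

## V. Related Work

Guarantees for learning from membership queries have required restrictions on the language. Angluin [6] learns regular languages from a sample that covers their minimal deterministic automaton. Simple deterministic languages are learnable with additional equivalence queries [7], [8]. V-Star [9] targets visibly pushdown languages, and distributional learning [10] targets languages whose constituents are described by their contexts. These methods return a grammar or automaton. THAW gives that up in exchange for handling every context-free language. The substitution test is taken from GLADE and ARVADA, and fragment substitution is also a standard fuzzing technique [11].

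De, Diakonikolas and Servedio [12] study the closest earlier problem we know, learning a uniform sampler from uniformly distributed positive examples. Kalavasis, Li and Zampetakis [13] study efficient learning to sample, building on PAC learners and uniform generators for the class. Kleinberg and Mullainathan [14] showed that generation can be possible in the limit when identification is not. We know of no published polynomial-time guarantee of generation rates for all context-free languages under arbitrary example distributions.

When the grammar is known, Gore et al. [15] sample almost uniformly in quasi-polynomial time, and Meel and de Colnet [16] do so in polynomial time. Our sampler borrows from [16] the idea of building dependent sample sets by randomly thinning products. It also resembles divide-and-conquer sequential Monte Carlo [17]. Their analyses use the known structure of the model. Ours uses a conservation condition that can be enforced without the grammar.

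Using entropy to reach an approximately stationary distribution, without waiting for mixing, is the principle of Liu et al. [18]. Generating by reversing a process that adds noise to data is the idea behind diffusion models [19].

## VI. Conclusion

We presented THAW, which turns arbitrarily distributed examples and a Boolean oracle into an input generator for any context-free language, in polynomial time. The generator has perfect precision, and it produces almost every test input essentially as often as a uniform sampler with the true grammar. The hardness of grammar inference therefore does not extend to input generation. Finding a practical algorithm with the same guarantee remains open.

## Appendix: Proofs of Recall and Coverage

### A. Definitions

**Ideal steps.** In the analysis, $W_k$, $\nu_k$ and $p$ refer to ideal samplers, which return each member with exactly the stated probability. We account for the real samplers in the Accuracy Lemma and in the final proof.

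For a fixed choice of $(i,I,a)$, the ideal step moves between any two distinct words of a fiber with probability $2^{-a}E^{-13}$. Words in no fiber stay put. So $W_k$ is a symmetric stochastic matrix on $L$.

**Imbalance.** A nonempty fiber $F=F_{I,a}(c)$ is *large* if $|F|\ge2^a/(2E^2)$. The *imbalance* of a round is
$$\Delta=\sum_{(i,I,a)}\ \sum_{F\text{ large}}\ \sum_{y\in F}\Big|\nu(y)-\frac{\nu(F)}{|F|}\Big| .$$

**True flows and gain.** Within a pass, put
$$\psi_r(v)=\sum_{y:\,y_I=v}\nu(y)\,n_r(y),\qquad\phi_t(v)=\sum_{y:\,y_I=v}\nu(y)\,n_t(y),$$
and let $\pi_t(v)=\Pr_{y\sim\nu}[y_I=v\text{ and }t\text{ is derivable in }y]$.

Each occurrence of an inner type in a tree heads one merge. Each occurrence of any type is either the root or a child in one merge. Therefore
$$\phi_t=\sum_{r\text{ with head }t}\psi_r\qquad(t\text{ inner}),\tag{2}$$
$$\phi_t(v)-\pi_t(v)=\sum_{r:\,t_1=t}\sum_{v_2}\psi_r(vv_2)+\sum_{r:\,t_2=t}\sum_{v_1}\psi_r(v_1v).\tag{3}$$
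The *gain* of the pass is $g=\sum_t\Pr_{y\sim\nu}[y_I\in P_t^+\setminus P_t]$.

**Accurate passes.** For a nonterminal $V$ of the target grammar and an inner type $t$, let $C_{V,t}$ be the set of witnesses $c[u]$ for $t$ such that the start symbol derives $c[V]$. A pass is *accurate* if the following hold for all arguments.

- (A1) $|\hat Z(c)-Z(c)|\le2^aE^{-5}$.
- (A2) If $\nu(C_{V,t})\ge2/E$, then at least $m/E$ words stored in step 2 lie in $C_{V,t}$.
- (A3) $|\hat\psi_r(v)-\bar\psi_r(v)|\le2^{-a}E^{-18}$, where
$$\bar\psi_r(v)=\sum_{c\text{ of type }t}\nu(F(c))\,\frac{n_r(c[v])}{\hat Z(c)}$$
and $t$ is the head of $r$.
- (A4) $|\hat o_t(v)-o_t(v)|\le2^{-b}E^{-11}$.

By (A1), if $\hat Z(c)\ge2^a/E^2$, then
$$|\hat Z(c)-Z(c)|\le E^{-3}\hat Z(c).\tag{4}$$
In that case the fiber is large. Also $1\le Z(c)\le|\Sigma|^\ell$ gives $1/2<\hat Z(c)\le2^h$, so $c$ has a type $(I,a,b)$. Moreover $2^{b-2}\le Z(c)\le2^{b+1}$.

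### B. Proofs

**SAMPLER LEMMA:** Let the weights $\kappa_r$ be computable in polynomial time and take values in $[0,\kappa^*]$, where $\kappa^*\ge1$. Define $\mu$ by (1). Suppose that, for all $t$ and $v$,
$$\sum_{r:\,t_1=t}\sum_{v_2}\kappa_r(v,v_2)\mu_{t_2}(v_2)+\sum_{r:\,t_2=t}\sum_{v_1}\kappa_r(v_1,v)\mu_{t_1}(v_1)\le1+\frac1\ell .\tag{5}$$
Put $B=3N^4$. For each $t$ and $\gamma\in(0,1)$, there is an algorithm, with running time polynomial in the parameters, $\kappa^*$ and $1/\gamma$, that either fails or returns a string. It returns each $v$ with probability between $(1-\gamma)\mu_t(v)/(2B)$ and $\mu_t(v)/(2B)$.

**Proof:** For a family $x=(x_t)$ of nonnegative functions, let $\|x\|=\sum_{t,v}x_t(v)$. Define $\mathcal Ax$ to be zero at leaf types, and otherwise
$$(\mathcal Ax)_t(v)=\sum_{r=(t;t_1,t_2)}\kappa_r(v_1,v_2)\big(x_{t_1}(v_1)\mu_{t_2}(v_2)+\mu_{t_1}(v_1)x_{t_2}(v_2)\big).$$
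By (5), $\|\mathcal Ax\|\le(1+1/\ell)\|x\|$. Since $\mathcal A$ increases interval length, $\mathcal A^\ell=0$. Hence, for nonnegative $x$ and $z$,
$$x\le z+\mathcal Ax\quad\Longrightarrow\quad\|x\|\le3\ell\,\|z\| .\tag{6}$$
The same holds when both families are restricted to intervals of length at most $j$. Taking $x=\mu$ and $z$ its leaf part gives $\|\mu\|\le3\ell\cdot\ell|\Sigma|N\le B$.

*One run.* Let $M=\lceil36N\kappa^*\ell^3\rceil$. Give each leaf type $MN$ distinct tokens for each letter. Process the merges by increasing length. For each merge $r$ and each pair of child tokens, with strings $v_1$ and $v_2$, toss an independent coin of bias $\kappa_r(v_1,v_2)/M$. On success, create a token of the head type with string $v_1v_2$.

A potential token is thus a tree of coins, and it is created exactly when all its coins succeed. Disjoint intervals use disjoint coins. By induction, the expected number of tokens of type $t$ with string $v$ is $M\mu_t(v)$.

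*Conditioning on one token.* Condition on the creation of a fixed potential token $d$. This sets fewer than $\ell$ coins to success and leaves the others independent. Write the new expected counts as $M\mu+x$, where $x\ge0$. Expanding the product of the children's expected counts gives
$$x_t(v)\le z_t(v)+(\mathcal Ax)_t(v)+\frac{\kappa^*}{M}\sum_{r=(t;t_1,t_2)}x_{t_1}(v_1)\,x_{t_2}(v_2),$$
where $z$ marks the inner nodes of $d$, so that $\|z\|\le\ell$.

Let $\lambda_j$ be the mass of $x$ on intervals of length at most $j$. Then $\lambda_1=0$, and (6) gives
$$\lambda_j\le3\ell\big(\ell+N\kappa^*\lambda_{j-1}^2/M\big).$$
By induction, $\lambda_j\le6\ell^2$ for all $j$. The conditional expected number of tokens is therefore at most $MB+6\ell^2\le2MB$.

*The sampler.* Perform $J=\lceil32/\gamma^2\rceil$ independent runs. Abort and discard a run as soon as it has more than $C=4MB/\gamma$ tokens. Place the remaining tokens of type $t$ in an array of $2JMB$ slots, and fail if they do not fit. Choose a uniform slot and return its string, failing if it is empty.

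The probability of returning $v$ is at most $JM\mu_t(v)/(2JMB)$, which is the upper bound.

For the lower bound, condition on the creation of a token $d$ in one run. By Markov's inequality, that run is aborted with probability at most $\gamma/2$. If it is not aborted, it contributes at most $C\le JMB/2$ tokens. The other runs contribute independent amounts in $[0,C]$, each with mean at most $MB$. By Chebyshev's inequality, their total exceeds $3JMB/2$ with probability at most $4C/(JMB)\le\gamma/2$. So $d$ receives a slot with probability at least $1-\gamma$. Summing over the runs and the potential tokens with string $v$ gives the lower bound. ∎

**ACCURACY LEMMA:** For a suitable polynomial $m$ and inverse polynomial $\gamma$, THAW runs in polynomial time. With probability at least $1-\delta$, all passes are accurate, and all sets are samplable at the rates stated in Section III.

**Proof:** *Evaluation cost.* The functions $\hat Z$, $n_r$, $\hat\psi_r$, $\hat\phi_t$ and $\hat o_t$ use only the oracle and stored lists with their stored marks. They do not call the stocks or samplers of earlier passes.

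Earlier passes enter the evaluation of $\mu_t(v)$ only through (U1), which concerns substrings of $v$. So one table, indexed by pass, type and substring of $v$, evaluates all weights and stock memberships in polynomial time. The table entries are rationals of polynomial length.

*Samplability.* Suppose the passes so far are accurate. We verify (5) for the latest one.

By induction on length, $\mu_t\le\hat\phi_t$. If $v$ is not usable for $t$, the left side of (5) is zero. Otherwise it is at most $o_t(v)/\hat\phi_t(v)$. By (U2), (U3) and (A4), this is at most $1+\eta+E^{-9}\le1+1/\ell$.

So the Sampler Lemma applies, with $\kappa^*=NE^6$. Put $\theta=\eta2^{-b}/E^2$, and keep a returned string $v$ only if $\mu_t(v)\ge\theta$, and then with probability $\theta/\mu_t(v)$. This shows that $\{\mu_t\ge\theta\}$ is $\theta/(2B)$-samplable.

We use four closure properties:

- A rate can be lowered by random rejection.
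- Intersection with $L$ preserves the rate.
- Concatenation multiplies rates.
- A union of $j$ sets of rate $\rho'$ has rate $\rho'/j$. Choose a set uniformly, sample it, and keep the result only if no earlier set contains it.

A stock is a union of at most $E$ threshold sets, so it has rate at least $2^{-b}/(12N^5E^3)\ge2^{-b}E^{-6}$. A candidate set then has rate at least $2^{-a}E^{-12}/N\ge2\cdot2^{-a}E^{-13}$. Each $Y_k$ is a union of at most $EN$ sets, so it has rate at least $\rho$. In particular,
$$|P_t|\le2^bE^6,\qquad|A_{I,a}|\le2^aE^{13}/2 .\tag{7}$$

*Accuracy.* Condition on everything stored before a given estimate. Each estimate in (A1)–(A4) is then an average of $m$ independent terms. The range of the terms is at most a fixed power of $E$ times the permitted error. With ideal samplers, their mean is the quantity being estimated.

The real samplers change the law of a term by at most $T\gamma$ in total variation. For a small enough inverse polynomial $\gamma$, the resulting bias is at most half the permitted error. There are at most $\mathrm{poly}(E)\,|\Sigma|^\ell$ estimates in the whole execution. Hoeffding's inequality and a union bound finish the proof, with $m=\mathrm{poly}(E)\log(2/\delta)$. ∎

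From now on, assume that all passes are accurate.

**ENTROPY LEMMA:** If $\Delta_k$ is the imbalance of round $k$, then $\frac1T\sum_k\Delta_k\le E^{-2}$.

**Proof:** Fix a round and a triple $(i,I,a)$, and let $\Delta'$ be its contribution to the imbalance. On a fiber $F$, the corresponding step resamples uniformly with probability $|F|2^{-a}E^{-13}$. For a large fiber, this probability is at least $1/(2E^{15})$.

For $\nu(F)>0$, let $d_F$ be the $\ell_1$ distance between $\nu(\cdot\mid F)$ and the uniform distribution on $F$. Concavity of the entropy $H$ (in nats) and Pinsker's inequality show that the step increases $H$ by at least
$$\frac1{4E^{15}}\sum_{F\text{ large}}\nu(F)\,d_F^2\ \ge\ \frac{(\Delta')^2}{4E^{15}} .$$
The last inequality is Cauchy–Schwarz.

Now $W_k$ averages over at most $EN\le E^2/2$ triples. Concavity and Cauchy–Schwarz again give
$$H(\nu_{k+1})-H(\nu_k)\ge\Delta_k^2/E^{19}.$$
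The total increase is at most $\ln|L|\le E$. Since $T=E^{24}$, the average of $\Delta_k^2$ is at most $E^{-4}$. ∎

**FLOW LEMMA:** In a pass of gain $g$, in a round of imbalance $\Delta$,
$$\Pr_{y\sim\nu}[\text{some type }t\text{ is derivable in }y\text{ and }y_I\notin P_t]\le2Ng+19N^3\Delta+5N/E .$$

**Proof:** *Step 1: the estimated flows are close to the true flows.* Let $e_r(v)=|\hat\psi_r(v)-\psi_r(v)|$ for $v\in A_{I,a}$, and let $e_r(v)=0$ otherwise. Let $e_t$ be the sum of $e_r$ over merges with head $t$. For leaf types, $e_t=0$.

If $r$ has head $t$ and $n_r(c[v])>0$, then $c[v]$ is valid and $c$ has type $t$. Using (4),
$$\sum_{v\in A_{I,a}}|\bar\psi_r(v)-\psi_r(v)|\le N\sum_{c\text{ of type }t}\ \sum_{y\in F(c)}\Big|\nu(y)-\frac{\nu(F(c))}{\hat Z(c)}\Big|\le N(\Delta+E^{-3}).$$
Together with (A3) and (7), this gives
$$\xi:=\sum_r\sum_ve_r(v)\le N^2(\Delta+2E^{-3}).\tag{8}$$

*Step 2: a recursion for lost flow.* Let $s_t=\mu_t/\hat\phi_t\in[0,1]$, with $s_t=0$ where $\hat\phi_t=0$. Let $\bar s_t(v)=s_t(v)$ if $v$ is usable for $t$, and $\bar s_t(v)=0$ otherwise. Put $f_t=1-\bar s_t$. For inner $t$, equation (1) says
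$$\hat\phi_t(v)\,s_t(v)=\sum_{r=(t;t_1,t_2)}\hat\psi_r(v)\,\bar s_{t_1}(v_1)\,\bar s_{t_2}(v_2).$$
We claim that, for all $t$ and $v$,
$$\phi_t(v)\big(1-s_t(v)\big)\le\sum_{r=(t;t_1,t_2)}\psi_r(v)\big(f_{t_1}(v_1)+f_{t_2}(v_2)\big)+2e_t(v).\tag{9}$$
There are three cases.

- If $t$ is a leaf type, then $s_t=1$ and the left side is zero.
- If $t$ is inner and $v\in A_{I,a}$, remove the hats in the preceding identity. By (2), this costs at most $2e_t(v)$. Then use $1-xx'\le(1-x)+(1-x')$ for $x,x'\in[0,1]$.
- If $t$ is inner and $v\notin A_{I,a}$, every merge has a child that violates (U1). So each bracket on the right is at least 1, and (2) gives the claim.

Let $\mathrm{Bad}_t$ be the set of strings $v$ that are not usable for $t$ and have $s_t(v)\ge\eta$. Then
$$f_t(v)\le\frac{1-s_t(v)}{1-\eta}+\mathbf 1[v\in\mathrm{Bad}_t].\tag{10}$$
Indeed, a usable string has $f_t=1-s_t$, and the fraction is at least 1 when $s_t<\eta$.

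Let $\omega_t=(1-\eta)^{|I|}$, which is at least $1/2$. Multiply (10) by $\omega_t\phi_t(v)$, apply (9), and sum over $t$ and $v$. The ratio $\omega_t/(1-\eta)$ is at most 1, and at most the weight of any child of $t$. So (3) gives
$$\sum_{t,v}\omega_t\phi_tf_t\le\sum_{t,v}\omega_t(\phi_t-\pi_t)f_t+2\xi+\sum_t\phi_t(\mathrm{Bad}_t),$$
where $\phi_t(\mathrm{Bad}_t)$ is the sum of $\phi_t$ over that set. Cancelling common terms,
$$\sum_{t,v}\pi_t(v)f_t(v)\le4\xi+2\sum_t\phi_t(\mathrm{Bad}_t).\tag{11}$$
Since $f_t=1$ outside $P_t$, the left side bounds the probability in the lemma.

*Step 3: little flow is bad.* For inner $t$, we have $\mathrm{Bad}_t\subseteq A_{I,a}$, because $s_t>0$ there. Leaf types always satisfy (U1) and (U2). We distinguish three cases.

**(U2) fails.** Only popular strings have $\phi_t(v)>0$. The context of each witness accepts at most $2^{b+1}$ members of $A_{I,a}$. By double counting, at most $2^{b+1}E$ members are popular. In the present case each has $\phi_t(v)\le2^{-b}/E^2+e_t(v)$. Summed over all types, this case contributes at most $2N/E+\xi$.

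**(U2) holds and (U1) fails.** Then $\mu_t(v)=\hat\phi_t(v)s_t(v)\ge\eta2^{-b}/E^2$, so $v\in P_t^+\setminus P_t$. Since $n_t\le N$, this case contributes at most $Ng$.

**(U1) holds and (U3) fails.** Every concatenation in the definition of $o_t(v)$ then lies in its candidate set. Let $e'_t(v)$ be the sum of the errors $e_r$ at these concatenations. Each error is counted at most once for each child, so $\sum_t\sum_{v\in P_t}e'_t(v)\le2\xi$.

By (3) and (A4),
$$\hat o_t(v)\le\phi_t(v)+e'_t(v)+2^{-b}E^{-11}.$$
Also $\hat\phi_t(v)\ge\phi_t(v)-e_t(v)$. For inner types this uses $P_t\subseteq A_{I,a}$, and for leaf types it uses $\phi_t\le N$. The failure of (U3) therefore implies
$$\eta\,\phi_t(v)\le2e_t(v)+e'_t(v)+2^{-b}E^{-11}.$$
By (7) and $1/\eta\le2N$, this case contributes at most $2N(4\xi+NE^{-5})$.

Substituting the three bounds in (11) gives at most
$$2Ng+4N/E+19N\xi+4N^2E^{-5}.$$
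The lemma now follows from (8) and $E\ge100N^2$. ∎

**PARSE LEMMA:** In every round, $\nu_k(L\setminus Y_k)\le\varepsilon_0+20N^3\Delta_k$.

**Proof:** Write $\nu=\nu_k$ and $\Delta=\Delta_k$. The stocks only grow, so the gains of the $E$ passes sum to at most $N$. Fix a pass with $g\le N/E$.

Conditional probabilities below refer to $y=c[v]\sim\nu$. For example, $\nu(v_1\mid c)$ is the probability of the left part of $v$ given the context of $v$. Call a word $y$ with $\nu(y)>0$ *exceptional* if any of the following holds.

1. Some type $t$ is derivable in $y$ and $y_I\notin P_t$. By the Flow Lemma, this has probability at most $2N^2/E+5N/E+19N^3\Delta$.

2. The word lies in a large fiber $F$ with $\nu(y)>2\nu(F)/|F|$. Then $\nu(y)\le2\big(\nu(y)-\nu(F)/|F|\big)$, so this has probability at most $2\Delta$.

3. For some split of some interval, $\nu(v_1\mid c)>E\,\nu(v_1\mid c,v_2)$. For a fixed split, the probability is at most
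$$E^{-1}\sum_{c,v_1,v_2}\nu(c,v_2)\,\nu(v_1\mid c)=E^{-1}.$$
The total is at most $N/E$.

4. For some $(I,a)$, we have $v\in A_{I,a}$, $Z(c)<2^{a+1}/E^2$ and $\nu(v\mid c)\le64E\,2^{-a}$. Given $c$, the product of these two bounds shows that the probability is at most $128/E$. The total is at most $128N/E$.

5. The word lies in a set $C_{V,t}$ with $\nu(C_{V,t})<2/E$. This has probability at most $2N^2/E$.

Altogether, exceptional words have probability at most $100N^2/E+20N^3\Delta\le\varepsilon_0+20N^3\Delta$.

Let $y$ have positive probability and not be exceptional. Fix a parse tree of $y$ in the target grammar. We prove by induction that every node, spanning an interval $I$ with $y=c[v]$, has a derivable type $t=(I,a,b)$ such that
$$v\in P_t\qquad\text{and}\qquad\nu(v\mid c)\le8\cdot2^{-b}.\tag{12}$$
At a node spanning one letter, the leaf type works.

Now take a node with nonterminal $V$ and two children. Let $t_1$ and $t_2$ be their types from the induction, and put $a=b_1+b_2$. Then $v\in P_{t_1}P_{t_2}\subseteq A_{I,a}$. Since condition 3 fails,
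$$\nu(v\mid c)=\nu(v_1\mid c)\,\nu(v_2\mid c,v_1)\le E\,\nu(v_1\mid c,v_2)\,\nu(v_2\mid c,v_1)\le64E\,2^{-a}.$$
Since condition 4 fails, $Z(c)\ge2^{a+1}/E^2$. By (A1), $\hat Z(c)\ge2^a/E^2$. So $c$ has some type $t=(I,a,b)$, and $y\in C_{V,t}$.

Since condition 5 fails, (A2) supplies at least $m/E$ stored witnesses $c'[u']$ in $C_{V,t}$. The start symbol derives each $c'[V]$, and $V$ derives $v$. Hence every $c'[v]$ is valid, and $v$ is popular for $t$. The merge $(t;t_1,t_2)$ now shows that $t$ is derivable.

Since condition 1 fails, $v\in P_t$. The word $y$ lies in the large fiber $F(c)$, which has at least $2^{b-2}$ members. Since condition 2 fails, $\nu(v\mid c)\le2/Z(c)\le8\cdot2^{-b}$. This proves (12).

At the root, $y\in A_{[1,\ell],a}$ and the empty context has $\hat Z\ge2^a/E^2$. So this candidate set is selected, and $y\in Y_k$. ∎

**Proof of the RECALL THEOREM:** By the Parse and Entropy Lemmas,
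$$\mathbb E_{w\sim D}[1-p(w)]=\frac1T\sum_k\nu_k(L\setminus Y_k)\le\varepsilon_0+20N^3E^{-2}\le2\varepsilon_0 .$$
In particular some set is selected, so $a^*$ is defined. Let $X=\{w\in L:p(w)\ge1/4\}$. Markov's inequality gives $D(X)\ge1-\frac83\varepsilon_0\ge1-\varepsilon$.

Each $W_k$ is symmetric. With ideal samplers, the first two steps of a trial therefore produce $w$ with probability
$$\frac1T\sum_k\sum_{y\in Y_k}\rho\,(W_{k-1}\cdots W_0)(y,w)=\frac\rho T\sum_k\sum_{y\in Y_k}(W_0\cdots W_{k-1})(w,y)=\rho\,p(w).$$

Real samplers change the probability of the initial draw, and of each move, by a factor in $[1-\gamma,1]$. By (7), an ideal step stays put with probability at least $1/2$. So the probability of staying put changes by a factor in $[1,1+\gamma]$. For $\gamma\le\varepsilon_0/(32T)$, the probability of every path changes by a factor within $1\pm\varepsilon_0$.

With $O(\varepsilon^{-2})$ simulations, $\mathbb E|\hat p-p(w)|\le\varepsilon_0/16$. The function $x\mapsto1/\max(1,4x)$ is 4-Lipschitz and at least $1/4$ on $[0,1]$. The acceptance probability is therefore within a factor $1\pm\varepsilon_0$ of $1/\max(1,4p(w))$. Hence a trial outputs $w$ with probability between
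$$(1-\varepsilon_0)^2\rho\min\big(p(w),\tfrac14\big)\qquad\text{and}\qquad(1+\varepsilon_0)^2\rho\min\big(p(w),\tfrac14\big).$$

Conditioning on success scales all these probabilities equally. For $w\in X$, it follows that
$$Q(w)\ge\Big(\frac{1-\varepsilon_0}{1+\varepsilon_0}\Big)^2\max_yQ(y)\ge(1-\varepsilon)\max_yQ(y).$$
Every word in a trial is valid. So $Q$ is supported on $L$, and $\max_yQ(y)\ge1/|L|$.

It remains to bound the number of trials. The steps are doubly stochastic, so $\sum_wp(w)=\frac1T\sum_k|Y_k|$. By (4), the selected set with index $a^*$ contains at least $2^{a^*}/(2E^2)$ valid words. The third step of a trial accepts with probability at least $1/4$. A trial thus succeeds with probability at least
$$\frac{1-\varepsilon_0}{4}\cdot\frac\rho T\cdot\frac{2^{a^*}}{2E^2}\ \ge\ \frac1{12E^{41}} .$$
Each trial takes polynomial time, which completes the proof. ∎

**Proof of the COVERAGE PROPOSITION:** Let $k=\ell/10$. For a set $U$ of $\ell/2$ positions, let $L_U$ consist of the words $wz$, with $w\in\{0,1\}^\ell$ and $z\in\{0,1\}$, such that $w$ has at most $k$ ones or all its ones lie in $U$.

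Its grammar has two branches. The first tracks the position and the number of ones, up to $k$. The second tracks the position and allows ones only in $U$. Both end in a shared nonterminal that produces $z$. This takes $O(\ell^2)$ rules.

Let $S$ consist of the words $0^i1^j0^{\ell-i-j}z$ with $j\le k$. Parse those with $z=0$ through the first branch. Parse those with $z=1$ through the second branch whenever possible. These derivations use every rule, for every $U$.

Call $wz$ *heavy* if $w$ has more than $k$ ones. At most $2^{0.47\ell}$ strings $w$ have at most $k$ ones, while $2^{\ell/2}$ have all their ones in $U$. So heavy words form at least a $1-2^{-0.03\ell}$ fraction of $L_U$.

Choose $U$ uniformly. A fixed heavy word is valid with probability at most $2^{-k}$. Fix the algorithm's random bits, and run it while answering "no" to every heavy query. The other answers do not depend on $U$. Except with probability $(q+1)2^{-k}$, neither a query nor the output of this run is a valid heavy word, and then the real run is identical. Averaging over the random bits gives a set $U$ with the required bound. ∎

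### C. Commentary

The target grammar is used only in the Parse Lemma. It supplies a tree for each word, and ensures that constituents with the same nonterminal fit each other's contexts. The algorithm never identifies that tree, which is why ambiguity causes no difficulty.

Two features keep the cost polynomial at every recursion depth. Condition (U3) limits the expected number of tokens that any one token helps to create, so a rare substring cannot flood the sampler. The small threshold $\eta$ in (10) makes lost flow grow by a factor of only $1/(1-\eta)$ per level, and hence by at most 2 over a whole tree.
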